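# ON CHAOTIC ACTIVE SETS IN A SHRINKAGE METHOD FOR DEGENERATE ℓ₁ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct examples that limit what can be proved about active set identification by NMLS, the shrinkage stage of the algorithm FPC_AS analyzed by Wen, Yin, Zhang and Goldfarb. Fix either Barzilai–Borwein formula, any pair of step size safeguards, and the nonmonotone line search with unit trial step and Armijo constant at most 1/2. We give an open set of least squares problems in three variables on which, at a breakpoint of the regularization path, NMLS started at zero never backtracks and converges R-linearly, yet changes its support forever. For almost all of these problems the sequence of supports is not eventually periodic and contains exponentially many patterns, each with positive lower frequency. Increasing the regularization parameter by a small δ restores strict complementarity and leaves Θ(log(1/δ)) support changes. The proof reduces the iteration to a circle map whose third iterate is piecewise expanding.

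**Key words.** ℓ₁-minimization, active set, degeneracy, Barzilai–Borwein method, nonmonotone line search, piecewise expanding map

**AMS subject classifications.** 65K05, 90C25, 37E10

## 1. Introduction

We study the supports of the iterates of a shrinkage method for the problem

$$\min_{x\in\mathbb R^n}\ \psi_\mu(x):=\mu\|x\|_1+\tfrac12\|Ax-b\|_2^2,\tag{1.1}$$

where $\mu>0$. Let $g(x)=A^\top(Ax-b)$ and $L=\|A^\top A\|$. Following Wen, Yin, Zhang and Goldfarb [13], we write $\mathcal I(x)$ for the support of $x$ and divide the other indices into

$$\mathcal A_\pm(x)=\{i: x_i=0,\ |g_i(x)|<\mu\},\qquad \mathcal A_0(x)=\{i: x_i=0,\ |g_i(x)|\ge\mu\}.$$

A solution $x^*$ is *degenerate* if $\mathcal A_0(x^*)\neq\emptyset$. Such solutions occur at the values of $\mu$ where a variable enters or leaves the support.

The first stage of the algorithm in [13], called NMLS, combines shrinkage, safeguarded Barzilai–Borwein (BB) steps [1] and the line search of Zhang and Hager [16]. Its task is to supply a support for a second, subspace stage. Theorem 4.11 and Remark 4.19 of [13] assert that $\mathcal A_\pm(x^k)=\mathcal A_\pm(x^*)$ for large $k$ when unit steps are accepted. Nondegeneracy is not assumed there.

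At nondegenerate solutions, finite identification by shrinkage is well understood [6, 9], and the number of iterations that it takes has been bounded [10]. Without nondegeneracy, the results of Hale, Yin and Zhang [6], Fadili, Malick and Peyré [4], and Garrigos, Rosasco and Villa [5] give

$$\mathcal I(x^*)\subseteq\mathcal I(x^k)\subseteq\mathcal I(x^*)\cup\mathcal A_0(x^*)\quad\text{for large }k.\tag{1.2}$$

The first inclusion can be strict, as in [14, Example 5.3], where the support is constant but too large. One may still hope that the support of NMLS settles on some set allowed by (1.2), or at worst becomes periodic.

We show that neither is true. Our results hold for unit trial steps, any Armijo constant $\sigma\le1/2$, and every choice of the remaining parameters.

First, on an open set of data $(A,b)$ with $n=3$, and with $\mu$ at a breakpoint, both supports allowed by (1.2) recur with bounded gaps. In particular, the equality asserted in [13] fails at these degenerate solutions.

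Second, for almost all of these data the sequence of supports has exponentially many subwords. Any binary sequence can be encoded in it by the choice of $b$.

Third, the number of support changes is unbounded on nearby nondegenerate problems, even with $A$ and $b$ fixed.

The logarithmic recurrence for the planar BB method, which is our starting point, comes from [1]; see also [2]. The study of optimization methods through their normalized dynamics is developed in [11], and van den Doel and Ascher [12] gave numerical evidence of chaos in BB-type methods. Dai and Fletcher [3] showed that the projected BB method without a line search can cycle and fail to converge, whereas our iterates converge. Recent work on BB dynamics [8, 15] concerns rates for unconstrained problems. The new ingredient here is that the two safeguards can fold the planar recurrence into an eventually expanding circle map, and that this persists under perturbation. To our knowledge, chaotic behavior of the active set of this method has not been proved before.

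Section 2 describes the circle map. Section 3 recalls NMLS and defines the problems. We reduce NMLS to the circle map in subsection 4.1, and treat degenerate and nondegenerate problems in subsections 4.2 and 4.3.

## 2. Properties of a piecewise linear map

For $u\in\mathbb R$, define

$$M_0=u,\qquad M_1=u+8,\qquad M_{j+1}=M_j-2\min\{7,\max\{-4,M_{j-1}\}\}.\tag{2.1}$$

If $u\in[-4,4]$, then $M_2=8-u$, and the next terms are as follows.

| $u$ | $M_3$ | $M_4$ | $M_5$ | $F(u):=M_6$ |
|---|---|---|---|---|
| $[-4,-4/3]$ | $-3u-8$ | $-3u-22$ | $3u-6$ | $3u+2$ |
| $[-4/3,-1]$ | $-3u-8$ | $-3u-22$ | $-3u-14$ | $-3u-6$ |
| $[-1,1]$ | $-u-6$ | $-u-20$ | $-u-12$ | $-u-4$ |
| $[1,4]$ | $-u-6$ | $u-22$ | $u-14$ | $u-6$ |

Extend $F$ to a continuous function on $\mathbb R$ by $F(u+8)=F(u)+8$. Its *corners* are $-4,-4/3,-1,1$ modulo 8.

For $u\le-4$ we have $M_j(u)=M_{j-1}(u+8)$. Together with the table, this gives, for all $u\in[-13,3]$,

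$$M_2=12-|u+4|,\qquad M_4\le5,\qquad M_5\le-9,\qquad M_6=F(u)\in[-19,-2],\tag{2.2}$$

and $-21\le M_j\le12$ for $j\le6$. On this interval, one of $M_0,\dots,M_5$ equals $-4$ or $7$ only at the eight corners. At each corner exactly one of them does so, and that term is affine with nonzero slope near the corner.

We call a function *piecewise analytic* if each bounded interval splits into finitely many pieces on which it extends analytically past the endpoints. A continuous piecewise analytic function $\Phi$ is an *$\epsilon$-perturbation* of $F$ if the following hold:

- $\Phi(u+16)=\Phi(u)+16$ and $|\Phi-F|\le\epsilon$.
- The corners can be moved by at most $\epsilon$ so that, between consecutive moved corners, all one-sided derivatives of $\Phi$ are within $\epsilon$ of the corresponding slope of $F$.

Such a function induces a continuous surjection $T$ of the circle $\mathbb T=\mathbb R/16\mathbb Z$. An event occurs with *positive lower frequency* if the set of times at which it occurs has positive lower density.

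**LEMMA 2.1.** *There are absolute constants $\epsilon_0>0$ and $N\in\mathbb N$ such that every $\epsilon_0$-perturbation of $F$ has the following properties.*

**P1.** *All one-sided derivatives of $\Phi^3$ have absolute value at least 2.*

**P2.** *Every open arc is mapped onto $\mathbb T$ by some iterate of $T$. Every open arc of length 1 is mapped onto $\mathbb T$ by $T^N$.*

**P3.** *For almost every $u\in\mathbb T$, the orbit of $u$ visits each nonempty open set with positive lower frequency.*

Property **P2** will let us prescribe supports, and **P3** will show that the prescribed patterns appear in almost every run. The proof is in Appendix A.

## 3. The algorithm and a family of problems

Let $\mathcal S(y,\nu)=\operatorname{sgn}(y)\odot\max\{|y|-\nu,0\}$ and $g^k=g(x^k)$. With $s=x^k-x^{k-1}$ and $y=g^k-g^{k-1}$, the two step size rules of [13, (3.8)] are

$$\lambda^k=\max\Big\{\lambda_m,\min\Big\{\frac{s^\top s}{s^\top y},\lambda_M\Big\}\Big\}\quad\text{and}\quad\lambda^k=\max\Big\{\lambda_m,\min\Big\{\frac{s^\top y}{y^\top y},\lambda_M\Big\}\Big\}.\tag{3.1}$$

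We fix one of them throughout.

> **Algorithm 1: NMLS with unit trial step**
>
> Fix $0<\lambda_m<\lambda_M$, $\lambda^0\in[\lambda_m,\lambda_M]$ and $\sigma,\eta,\rho\in(0,1)$. Set $x^0=0$, $C_0=\psi_\mu(0)$ and $Q_0=1$. For $k=0,1,\dots$:
>
> 1. If $k\ge1$, compute $\lambda^k$ from (3.1).
> 2. Set $d^k=\mathcal S(x^k-\lambda^kg^k,\mu\lambda^k)-x^k$ and $\Delta^k=(g^k)^\top d^k+\mu\|x^k+d^k\|_1-\mu\|x^k\|_1$.
> 3. Take the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ with $\psi_\mu(x^k+\alpha_kd^k)\le C_k+\sigma\alpha_k\Delta^k$.
> 4. Set $x^{k+1}=x^k+\alpha_kd^k$, $Q_{k+1}=\eta Q_k+1$ and $C_{k+1}=(\eta Q_kC_k+\psi_\mu(x^{k+1}))/Q_{k+1}$.

The eigenvalues of our problems are placed relative to the safeguards as follows.

**ASSUMPTION 3.1.** *The numbers $0<\bar h_1<\bar h_2$, $\bar r>1$ and $\theta\in(1-\lambda_M\bar h_1,1)$ satisfy*

$$\frac1{\lambda_M}=\frac{\bar h_1+\bar h_2\bar r^{-4}}{1+\bar r^{-4}},\qquad\frac1{\lambda_m}=\frac{\bar h_1+\bar h_2\bar r^{7}}{1+\bar r^{7}},\tag{3.2}$$

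*and either* (a) *$\sigma\le1/2$ and $\theta<\eta^4$, or* (b) *$\lambda_M\bar h_2<2(1-\sigma)$.*

**LEMMA 3.2.** *For all $\lambda_m,\lambda_M,\eta$ and all $\sigma\le1/2$, Assumption 3.1 can be met with $(\bar h_1,\bar h_2)$ arbitrarily close to $(1/\lambda_M,1/\lambda_m)$.*

*Proof.* For each $\bar r>1$, (3.2) is a nonsingular linear system in $(\bar h_1,\bar h_2)$. Its solution tends to $(1/\lambda_M,1/\lambda_m)$ as $\bar r\to\infty$. Hence $1-\lambda_M\bar h_1\to0$, and (a) can be met. □

Assumption 3.1 is in force from now on. Let $\bar G$ be the $2\times2$ matrix with eigenvalues $\bar h_1,\bar h_2$ and eigenvectors $(1,1)/\sqrt2$, $(1,-1)/\sqrt2$. Put $\bar H=\operatorname{diag}(\bar G,\bar h_2)$. Write a symmetric matrix near $\bar H$ as

$$H=\begin{pmatrix}G&a\\a^\top&h_3\end{pmatrix}.$$

Let $h_1<h_2$ be the eigenvalues of $G$, and let $v_1,v_2$ be unit eigenvectors near those of $\bar G$. Close to $\bar H$, the matrix $H$ is positive definite and

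$$h_1<1/\lambda_M<1/\lambda_m<\min\{h_2,h_3\}.\tag{3.3}$$

Define $r$ near $\bar r$, an increasing function $\beta$, and $\bar c$ near 7 by

$$\beta(c)=\frac{h_1+h_2r^c}{1+r^c},\qquad\beta(-4)=\frac1{\lambda_M},\qquad\beta(\bar c)=\frac1{\lambda_m}.$$

For $t\ne0$, put $m(t)=\log_r\big((h_2/h_1)^\nu t^2\big)$, where $\nu=2$ for the first rule in (3.1) and $\nu=3$ for the second.

Let $\mathcal H_\epsilon$ be the set of symmetric $H$ such that $\|H-\bar H\|<\epsilon$ and

$$a=e(v_2-tv_1)\quad\text{with}\quad e>0,\quad t>0,\quad5.1<m(t)<5.2.\tag{3.4}$$

This set is open and nonempty, and $e<\epsilon$ on it.

Take $A\in\mathbb R^{3\times3}$ with $A^\top A=H\in\mathcal H_\epsilon$, and let $\mathbf 1$ be the vector of ones. We describe $b$ through

$$A^\top b=Hx^*+\mu\mathbf 1-(0,0,\gamma),\qquad x^*=(p_0v_1+q_0v_2,\ 0),\tag{3.5}$$

where, for a small constant $\tau>0$,

$$0<q_0<\tau p_0,\qquad p_0<\tau\mu,\qquad0\le\gamma<\mu.\tag{3.6}$$

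Then $x_1^*,x_2^*>0$ and $g(x^*)=(-\mu,-\mu,-\mu+\gamma)$. Thus $x^*$ is the unique solution of (1.1), and it is degenerate exactly when $\gamma=0$.

For $\gamma=0$, the linear map $(p_0,q_0,\mu)\mapsto A^\top b$ is invertible at $\bar H$, and hence on $\mathcal H_\epsilon$ for small $\epsilon$. The pairs $(A,b)$ obtained with $\gamma=0$ therefore form a **nonempty open set** $\mathcal U\subset\mathbb R^{3\times3}\times\mathbb R^3$. Each pair determines its value $\mu=\mu(A,b)$. In the next section we choose first $\epsilon$ and then $\tau$ small enough.

## 4. Analysis of the active sets

We first analyze a model iteration and show that NMLS coincides with it. We then read off the supports.

### 4.1. Reduction to the circle map

The *model iteration* starts at zero and uses the step sizes (3.1). It obtains $x^{k+1}$ from $x^k-\lambda^k(g^k+\mu\mathbf 1)$ by replacing the third component with its positive part. In the coordinates

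$$w^k:=x^k-x^*=(-p_kv_1-q_kv_2,\ z_k),$$

it reads

$$\begin{aligned}p_{k+1}&=(1-\lambda^kh_1)p_k-\lambda^ket\,z_k,\\ q_{k+1}&=(1-\lambda^kh_2)q_k+\lambda^ke\,z_k,\\ z_{k+1}&=\max\{0,\ (1-\lambda^kh_3)z_k+\lambda^k(e(q_k-tp_k)-\gamma)\}.\end{aligned}\tag{4.1}$$

Put $m_k=m(q_k/p_k)$, and define $c_k\in[-4,\bar c]$ by $1/\lambda^k=\beta(c_k)$. We record three facts, valid when $p_k>0$ and $q_k\ne0$.

First, (3.3) and (3.4) give

$$z_{k+1}=0\quad\text{if }q_k<0\text{ or }m_k\le5.1.\tag{4.2}$$

Second, suppose that $z_k=0$. Then $p_{k+1}>0$ and $q_{k+1}q_k<0$. Since $(h_2-\beta(c))/(\beta(c)-h_1)=r^{-c}$, we have

$$m_{k+1}=m_k-2c_k.\tag{4.3}$$

Third, suppose that $z_k=z_{k+1}=0$. Then $s=x^{k+1}-x^k=\lambda^k(h_1p_kv_1+h_2q_kv_2,0)$. The reciprocal of the quotient in (3.1) that determines $\lambda^{k+1}$ is therefore

$$\beta(m_k)+R,\qquad0\le R\le\|a\|^2/h_1.\tag{4.4}$$

Here $R=0$ for the first rule and $R=(Hs)_3^2/(s^\top Hs)$ for the second.

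Call an iteration $k$ a *base* if $p_k>0$, $q_k>0$, $z_k=0$ and $\lambda^k=\lambda_M$. Its *position* is $m_k$.

**LEMMA 4.1.** *Let $\epsilon$ be small. If $p_k>0$, $q_k\neq0$, $z_k=0$ and $m_k\le-5$, then $z_{k+1}=0$ and $\lambda^{k+1}=\lambda_M$. In particular, a base with position $u\le-13$ is followed two iterations later by a base with position $u+16$.*

*Proof.* Use (4.2) and (4.4), noting that $\beta(-5)+\|a\|^2/h_1<\beta(-4)$ for small $\epsilon$. For the last assertion, apply this and (4.3) twice. □

Below, $o(1)$ refers to $\epsilon\to0$ and is uniform in $H\in\mathcal H_\epsilon$, $\gamma\ge0$ and the base.

**LEMMA 4.2.** *Let $\epsilon$ be small, and let $k$ be a base with position $u\in[-13,3]$.*

(a) *For $0\le j\le6$ we have $p_{k+j}>0$, $(-1)^jq_{k+j}>0$ and $m_{k+j}=M_j(u)+o(1)$. Also $z_{k+j}=0$ for $j\ne3$, while*

$$z_{k+3}=\lambda^{k+2}\max\{0,\ e(q_{k+2}-tp_{k+2})-\gamma\}=o(1)\,p_{k+3}.\tag{4.5}$$

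*Iteration $k+6$ is a base.*

(b) *If $\gamma=0$, then $m_{k+6}=\Phi(u)$, where $\Phi$ is an $\epsilon_0$-perturbation of $F$ determined by $H$.*

*Proof.* Renumber the iterations so that $k=0$. Suppose that $p_j>0$, $|m_j|\le30$, and $\zeta_j:=(z_j,z_{j+1})/p_j$ is small. The first two equations of (4.1) and the rule (3.1) give

$$m_{j+1}=m_j-2c_j+R_1,\qquad c_{j+1}=\min\{\bar c,\max\{-4,m_j+R_2\}\}.\tag{4.6}$$

For each sign of $q_j$, the terms $R_1,R_2$ are analytic functions of $(m_j,c_j,\zeta_j,H)$ near the compact set

$$\{|m|\le30,\ -4\le c\le8,\ \zeta=0,\ H=\bar H\}.$$

Indeed, on this set $p_{j+1}/p_j$ and $q_{j+1}/p_j$ are nonzero, and the reciprocal BB quotient lies in a compact subset of $(h_1,h_2)$, where $\beta^{-1}$ is analytic. By (4.3) and (4.4), both terms vanish on the set. Their partial derivatives in $m$ and $c$ therefore vanish there too.

1) We follow the six steps. As long as $\zeta_j=o(1)$, the sign of $p_j$ is kept, the sign of $q_j$ alternates, and (4.6) reproduces (2.1) up to $o(1)$.

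Since $m_0\le3$ and $q_1<0$, (4.2) gives $z_1=z_2=0$. Then (4.1) gives (4.5), because $e=o(1)$, $q_2/p_2$ is bounded, and $p_3/p_2$ is bounded away from zero.

Next, $q_3<0$ gives $z_4=0$. By (2.2), $m_4\le5+o(1)$, so $z_5=0$. Then $q_5<0$ gives $z_6=0$. Finally, $m_5\le-9+o(1)$ gives $c_6=-4$. This proves (a).

2) If $\gamma=0$, the iteration is positively homogeneous in $w$. Hence $m_j$, $c_j$ and $\zeta_j$ are continuous functions of $u$ alone. By induction on $j$, their one-sided derivatives are bounded, and those of $\zeta_j$ are $O(e)$ by (4.5). Thus $R_1$ and $R_2$ are $o(1)$ together with their one-sided derivatives in $u$.

Each truncation in (4.6) has three branches. Wherever the branches are fixed, the derivatives of $m_j$ are within $o(1)$ of those given by (2.1) with the same branches. Away from the corners, the branches agree with those of (2.1).

Near a corner only one truncation is in doubt, and its argument has derivatives close to a fixed nonzero slope. That argument crosses its bound exactly once, within $o(1)$ of the corner. Likewise, the maximum in (4.5) changes branch only at the two points where $m_2=m(t)$. Consequently $\Phi(u):=m_6$ is piecewise analytic on $[-13,3]$, with the required values and slopes.

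It remains to match the endpoints. Start at a base with position $-13$. Applying Lemma 4.1 and then (a) gives the position $\Phi(3)$ after eight steps. Since $\Phi(-13)=-19+o(1)$, we may also apply them in the opposite order, which gives $\Phi(-13)+16$. So $\Phi$ extends continuously by $\Phi(u+16)=\Phi(u)+16$. □

We can now describe a whole run. For small $\tau$, the number $m_0$ is very negative. By Lemma 4.1, iteration 2 is a base. The position then rises by 16 every two steps until a base $k_0$ with position $u_0\in[-13,3)$ is reached, and

$$u_0\equiv m(q_0/p_0)-2c_0+8\pmod{16}.\tag{4.7}$$

Given a base $k_i$ with position $u_i\in[-13,3)$, take six steps, and then two more if the new position is below $-13$. This gives a base $k_{i+1}\in\{k_i+6,k_i+8\}$ with position $u_{i+1}\in[-13,3)$. We call these steps *round $i$*. Modulo 16,

$$u_{i+1}=F(u_i)+o(1),\qquad\text{and}\qquad u_{i+1}=T(u_i)\ \text{ if }\gamma=0.\tag{4.8}$$

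Throughout the run, $m_k\le13$ and $z_k=o(1)p_k$. By (4.1), $\theta_0p_k\le p_{k+1}\le(1-\lambda_mh_1)p_k$ for a constant $\theta_0>0$. At every base, $p_{k+1}\le\theta p_k$. Since bases are at most eight steps apart,

$$p_k\ge\theta_0^kp_0,\qquad\|w^k\|\le C\theta^{k/8}p_0.\tag{4.9}$$

Here and below, $C$ denotes constants independent of $k$, $\tau$ and the problem within the family.

**LEMMA 4.3.** *For small $\epsilon$ and $\tau$, Algorithm 1 generates the model iteration and takes $\alpha_k=1$ for all $k$. Moreover, $x_1^k,x_2^k>0$ for $k\ge1$, and $\|Hw^k\|<\mu$ for all $k$.*

*Proof.* 1) For any fixed $K$ and small enough $\tau$, we have $k_0>K+1$. The ratios $|q_k|/p_k$ with $k\le K$ then tend to zero with $\tau$. Using (4.9) for $k>K$, we conclude that $\sup_k|q_k|/p_0\to0$ as $\tau\to0$.

The first two components of $x^k$ form the vector

$$(p_0-p_k)v_1+(q_0-q_k)v_2,$$

and $p_0-p_k\ge\lambda_mh_1p_0$ for $k\ge1$. They are therefore positive for small $\tau$.

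By (3.6) and (4.9), we also have $\|Hw^k\|<\mu$, so $g_3^k<\mu$ and $x_3^k-\lambda^kg_3^k>-\lambda^k\mu$. It follows that the model point $x^{k+1}$ equals $\mathcal S(x^k-\lambda^kg^k,\mu\lambda^k)$.

2) We check the line search by induction on $k$. Write $\psi^k=\psi_\mu(x^k)$ and $\psi^*=\psi_\mu(x^*)$. We use the standard inequalities $\psi^k\le C_k$ and $\Delta^k\le-\|d^k\|^2/\lambda^k$ from [13, Lemmas 4.2 and 2.1], and the identity

$$\psi_\mu(x^k+d^k)-\psi^k=\Delta^k+\tfrac12(d^k)^\top Hd^k.\tag{4.10}$$

In case (b) of Assumption 3.1, the right side is at most $(1-\lambda_ML/2)\Delta^k\le\sigma\Delta^k$. The unit step is accepted.

Consider case (a). All model iterates are nonnegative, so

$$\psi^k-\psi^*=\tfrac12(w^k)^\top Hw^k+\gamma z_k,\qquad\Delta^k=(Hw^k)^\top d^k+\gamma(z_{k+1}-z_k).$$

If $z_k>0$, then $\gamma<eq_{k-1}$ by (4.5). Hence (4.9) gives

$$\psi^{k+1}-\psi^*+\sigma|\Delta^k|\le C\theta^{k/4}p_0^2.$$

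On the other hand,

$$C_k-\psi^*=\frac1{Q_k}\sum_{j=0}^k\eta^{k-j}(\psi^j-\psi^*)\ge\tfrac12(1-\eta)\eta^kh_1p_0^2.$$

Since $\theta^{1/4}<\eta$, the unit step passes the test for all $k>K$, with $K$ independent of $\tau$.

For $k\le K$, the ratio $(d^k)^\top Hd^k/|\Delta^k|$ tends to $\lambda^kh_1<1$ as $\tau\to0$, by the first paragraph of the proof. For small $\tau$, (4.10) is then at most $\Delta^k/2\le\sigma\Delta^k$. These steps pass the test as well. □

### 4.2. Supports at a degenerate solution

Put $\xi_k=1$ if $x_3^k\neq0$ and $\xi_k=0$ otherwise. For $k\ge1$, the support is $\{1,2,3\}$ or $\{1,2\}$ accordingly. Call round $i$ *marked* if $\xi_{k_i+3}=1$. By Lemmas 4.1 and 4.2, $\xi_k=0$ at all other iterations.

Let $D=[-32/3,8/3]$. Modulo 16, $F$ maps $[-13,3]\setminus D$ into $[-10/3,2]$, which lies in the interior of $D$. By (4.8),

$$u_i\in D\quad\text{or}\quad u_{i+1}\in D\qquad\text{for every }i.\tag{4.11}$$

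If $u_i\in D$, then $m_{k_i+2}\ge16/3-o(1)>5.3$. Thus (3.4) and (4.5) show that

$$\text{round }i\text{ is marked if }u_i\in D\text{ and }\gamma<et(r^{1/20}-1)p_{k_i+2}.\tag{4.12}$$

**THEOREM 4.4.** (The support never settles) *Suppose that Assumption 3.1 holds, $(A,b)\in\mathcal U$ and $\mu=\mu(A,b)$. Then Algorithm 1 takes only unit steps and converges R-linearly to $x^*$. The sequence $\xi$ contains infinitely many ones, and consecutive ones are between 6 and 16 iterations apart. Moreover, $\mathcal A_\pm(x^*)=\emptyset$, while $\mathcal A_\pm(x^k)$ equals each of $\{3\}$ and $\emptyset$ infinitely often.*

*Proof.* The first assertion follows from Lemma 4.3 and (4.9). By (4.11) and (4.12) with $\gamma=0$, one of any two consecutive rounds is marked. Each round has length 6 or 8, which gives the bounds on the gaps.

At $k=k_i$ we have $x_3^k=0$ and $g_3^k=-\mu+e(tp_k-q_k)\in(-\mu,0)$. Hence $\mathcal A_\pm(x^k)=\{3\}$. When $\xi_k=1$, this set is empty. □

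**THEOREM 4.5.** (Chaotic supports) *Suppose that Assumption 3.1 holds. Fix $A\in\mathbb R^{3\times3}$ with $A^\top A\in\mathcal H_\epsilon$, let $b$ range over the open set where $(A,b)\in\mathcal U$, and take $\mu=\mu(A,b)$.*

(a) *For every $\omega\in\{0,1\}^{\mathbb N}$ there is a $b$ such that, for all $j\ge0$, round $jN$ is marked if and only if $\omega_j=1$.*

(b) *For almost every $b$ and every $\ell>8N$, at least $2^{\lfloor(\ell-1)/(8N)\rfloor-1}$ distinct words of length $\ell$ occur in $\xi$ with positive lower frequency. In particular, the sequence $\mathcal I(x^k)$ is not eventually periodic.*

*Proof.* Let $J_0=[-13,-12]$ and $J_1=[-4,-3]$. By (2.2) and (4.5), a round starting in $J_0$ is unmarked and a round starting in $J_1$ is marked. By **P2**, $T^N$ maps the interior of either arc onto $\mathbb T$. Backward induction shows that, for every finite word $\omega_0,\dots,\omega_n$, the open set

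$$O_\omega=\{u:\ T^{jN}(u)\in\operatorname{int}J_{\omega_j}\text{ for }0\le j\le n\}$$

is nonempty.

1) For an infinite sequence $\omega$, compactness gives a point $u$ with $T^{jN}(u)\in J_{\omega_j}$ for all $j$. As $q_0/p_0$ ranges over $(0,\tau)$, the position $u_0$ in (4.7) takes every value in $\mathbb T$. This proves (a).

2) The map $b\mapsto u_0\in\mathbb T$ is a smooth submersion. Hence the conclusion of **P3** holds at $u_0$ for almost every $b$. Fix such a $b$, put $n=\lfloor(\ell-1)/(8N)\rfloor$, and consider the $2^{n-1}$ words $\omega$ with $\omega_0=\omega_n=1$.

The word $W=(\xi_{k_i+3},\dots,\xi_{k_i+\ell+2})$ is a function of $u_i$. This function is locally constant outside a finite set. Indeed, the length and the marking of a round change at only finitely many positions, and $T$ is finite-to-one. So $W$ has a constant value $W_\omega$ on some open arc in $O_\omega$. By **P3**, and since rounds have at most eight steps, $W_\omega$ occurs in $\xi$ with positive lower frequency.

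We claim that $W_\omega$ determines $\omega$. It begins with the one from round $i$ and is long enough to include the one from round $i+nN$. A gap of at most 8 between ones means that the two marked rounds are adjacent. Every other gap is at least 12 and means that exactly one unmarked round lies between them. We can therefore recover the markings of rounds $i,\dots,i+nN$, which proves the claim.

Thus the words $W_\omega$ are distinct. In a sequence with eventual period $P$, at most $P$ words of any given length recur. Hence $\xi$ is not eventually periodic. □

Lemma 3.2 now gives the result for prescribed parameters.

**COROLLARY 4.6.** *Fix either rule in (3.1), any parameters of Algorithm 1 with $\sigma\le1/2$, and any $\kappa>\lambda_M/\lambda_m$. There is a nonempty open set $\mathcal U$ on which the conclusions of Theorems 4.4 and 4.5 hold, the condition number of $A^\top A$ is below $\kappa$, and $\lambda_ML<\kappa$.*

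**REMARK 4.7.** In Theorem 4.4 we have $x^k\ge0$ and $g^k\to-\mu\mathbf 1$. The minimum-norm subgradient of $\psi_\mu$ at $x^k$ therefore tends to zero, as [13, Theorem 4.11] requires. If $\lambda_M/\lambda_m<2(1-\sigma)$, the step size bound of [13, Remark 4.19] can be met too. The step of the proof in [13] that fails is the inclusion $\mathcal A_\pm(x^k)\subseteq\mathcal A_\pm(x^*)$, which is valid at nondegenerate solutions.

**REMARK 4.8.** The examples from Lemma 3.2 converge quickly, but slow examples exist as well. Take $\bar h_1=1$, $\bar h_2=\kappa>1$ and $\sigma<1/(1+\kappa)$, and define the safeguards by (3.2). As $\bar r\downarrow1$, both safeguards tend to $2/(1+\kappa)$, so case (b) of Assumption 3.1 holds for every $\eta$. Both theorems apply, and each ratio $p_{k+1}/p_k$ is close to $(\kappa-1)/(\kappa+1)$.

### 4.3. Supports at a nondegenerate solution

Strict complementarity ends the switching, but only when the error becomes comparable to the margin $\gamma$.

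**THEOREM 4.9.** *Suppose that Assumption 3.1 holds and fix $(A,b)\in\mathcal U$. For small $\delta>0$, problem (1.1) with $\mu=\mu(A,b)+\delta$ has a nondegenerate solution. The number of iterations of Algorithm 1 with $\mathcal I(x^{k+1})\neq\mathcal I(x^k)$ is $\Theta(\log(1/\delta))$ as $\delta\downarrow0$. The constants may depend on $(A,b)$ and the parameters.*

*Proof.* Subtract $\delta G^{-1}\mathbf 1$ from the first two components of $x^*$. Then (3.5) holds for the new $\mu$ with

$$\gamma=\delta(1-a^\top G^{-1}\mathbf 1)\in[\delta/2,2\delta].$$

For small $\delta$, the inequalities (3.6) persist, so the solution is nondegenerate and Lemma 4.3 applies. The numbers $p_0,q_0$ have positive limits as $\delta\downarrow0$, and hence $k_0$ stays bounded.

By (4.9), (4.11) and (4.12), one of any two consecutive rounds is marked as long as

$$et(r^{1/20}-1)\theta_0^kp_0>2\delta.$$

This gives the lower bound. Conversely, $\xi_{k+1}=1$ requires $\delta/2\le\gamma<eq_k\le Ce\theta^{k/8}p_0$, which gives the upper bound. □

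## 5. Conclusions

For NMLS with safeguarded BB steps, unit trial step and $\sigma\le1/2$, the inclusions (1.2) cannot be strengthened to eventual constancy or eventual periodicity of the support. This holds for every pair of safeguards, already in three variables and from the starting point zero. It persists under perturbation of the data, provided that $\mu$ follows the breakpoint.

These results concern the first stage of FPC_AS only. An exact subspace solve on either support would finish our examples, and identification by thresholding small components, as in [14], is not ruled out. Both safeguards are reached along our runs. We do not know whether the support can be chaotic when neither is reached.

## Appendix A. Proof of Lemma 2.1

*Proof.* 1) Let $E=(-4,-1)+8\mathbb Z$. The one-sided slopes of $F$ have absolute value 3 on $E$ and at least 1 everywhere. Modulo 8,

$$F([-1,2])\subseteq[3,5]\subseteq(2,4]\cup E,\qquad F((2,4])\subseteq E.$$

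So one of any three consecutive points of an orbit of $F$ lies in $E$. Since $E$ is open, each point $u$ has a neighborhood on which $|(\Phi^3)'|\ge(3-\epsilon_0)(1-\epsilon_0)^2$ for all small $\epsilon_0$. Compactness of $\mathbb T$ gives **P1**.

2) We next show that short intervals grow in spite of folding. The turning points of $F$ are $-4/3$ and $1$ modulo 8. Define an 8-periodic weight $\chi$ by $\chi(1)=1/2$, $\chi(-4/3)=3/2$, $\chi=3$ on the rest of $E$, and $\chi=1$ elsewhere.

Near a turning point of $F$, the map $\Phi$ has two monotone branches, and one of them contains at least half of any given short interval. Near any other point, $\Phi$ is monotone. Thus, for each $u$, all intervals $J$ in a small neighborhood of $u$ satisfy

$$|\Phi(J)|\ge0.99\,\chi(u)|J|,$$

provided that $\epsilon_0$ is small.

Among twelve consecutive points of an orbit of $F$, at least four lie in $E$. Modulo 8 we have $1\mapsto3\mapsto-3$. Each visit to 1, except possibly one at the end, can therefore be paired with a visit to $-3$, and the pair has weight $3/2$. The product of the twelve weights is at least $\frac12(3/2)^4=81/32$.

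Since $0.99^{12}\cdot81/32>2$, compactness gives an $\ell_0\in(0,1)$ such that, for all small $\epsilon_0$,

$$|\Phi^{12}(J)|\ge2|J|\quad\text{whenever }|J|\le\ell_0.$$

Hence every interval of positive length has an iterated image of length at least $\ell_0$.

3) Divide $\mathbb R$ into cells at the integers and at $-4/3+8\mathbb Z$. The map $F$ sends each cell affinely onto a union of intervals $U_i=[i,i+1]$. Thus $\mathbb R$ is a union of intervals that $F^n$ maps affinely onto cells. By step 1, their lengths are at most $3^{-\lfloor n/3\rfloor}$. It follows that a fixed iterate of $F$ maps every interval of length $\ell_0$ over some $U_i$.

Write $U_i\to U_j$ if $F(U_i)$ contains a translate of $U_j$ by a multiple of 8. The table in section 2 gives

$$U_{-1},U_2\to U_{-4}\to U_{-2}\to U_{-3},\qquad U_0,U_1\to U_3\to U_{-3}.$$

At the endpoints of $U_{-3}$ we have $F^3(-3)=-3-16$ and $F^2(-2)=-2-8$. Hence $F^n(-3)=-16n/3+O(1)$ and $F^n(-2)=-4n+O(1)$, so $|F^n(U_{-3})|\to\infty$.

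There is therefore an $N$ with $|F^N(J)|\ge18$ whenever $|J|\ge\ell_0$. After decreasing $\epsilon_0$, we have $|\Phi^N(J)|\ge17$ for all such $J$. With step 2, this proves **P2**.

4) We use the following theorem of Lasota and Yorke [7, Theorem 1]. Let $S$ be a piecewise $C^2$ map of a compact interval into itself with $\inf|S'|>1$, and let $P$ be its transfer operator on densities. For each nonnegative $f\in L^1$, the averages $n^{-1}\sum_{j<n}P^jf$ converge in $L^1$ to a nonnegative function $f^*$ of bounded variation, with $Pf^*=f^*$ and $\int f^*=\int f$. By **P1**, this applies to $S=T^3$ after cutting the circle at a point.

We claim that a Borel set $B$ of positive measure with $S(B)\subseteq B$ has full measure. Take $f$ to be the indicator of $B$. Then $f^*$ vanishes almost everywhere outside $B$. Having bounded variation and positive integral, $f^*$ is positive on some arc $J$. Thus $J\setminus B$ is null. By **P2**, $S^n(J)=\mathbb T$ for some $n$. Since $S$ is Lipschitz on the circle, it maps null sets to null sets, and the claim follows.

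Now take $f=1/16$, and let $\pi$ be the invariant probability measure with density $f^*$. This density is positive on some open arc $J$. For any nonempty open set $O$, **P2** gives an $n$ for which $J\cap S^{-n}(O)$ is nonempty and open. Hence $\pi(O)=\pi(S^{-n}(O))>0$.

Let $B$ be the set of points whose $S$-orbits visit $O$ with positive lower frequency. Birkhoff's ergodic theorem gives $\pi(B)>0$, so $B$ has positive Lebesgue measure. Since $S(B)\subseteq B$, it has full measure. The $T$-orbits of its points also visit $O$ with positive lower frequency. Intersecting over a countable base of open arcs proves **P3**. □
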